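# Stochastic Stein Designs: The Exact Price of an Independent Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Stein discrepancies assess approximate inference by substituting cheap minibatch gradients for a ground-truth sample from the target. However, their theory does not say how many such gradients one ground-truth draw is worth. We determine this exchange rate exactly. For dissipative targets on $\mathbb R^d$ with regular gradient noise, it is the least mass $\rho$ of a measure that satisfies a noise-weighted Poincaré inequality. We construct one sampler, knowing neither the target nor the noise, that turns $(\rho+o(1))n$ stochastic gradients into $n$ points whose joint law is within $o(1)$ in total variation of $n$ independent draws. We prove that every black-box sampler with this guarantee needs $(\rho-o(1))n$ gradients on every instance, and we characterize where they must be evaluated. The price is about one pass through the data per draw for a Gaussian posterior and at most one model simulation per draw for a doubly intractable exponential family. For multimodal targets, it can be exponentially smaller than the cost of any sampler that evaluates gradients in proportion to the target.

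## 1 Introduction

The most direct way to judge an approximate sampler is to compare its output with independent draws from the target $P$. Such draws are rarely available, and Stein discrepancies [11, 12] replace them with evaluations of the score $\nabla\log p$. Gorham, Raj, and Mackey [13] took the substitution further. Their *stochastic Stein discrepancies* (SSDs) use one independent minibatch estimate of the score per sample point and still detect convergence and non-convergence with probability 1. The same estimates drive stochastic gradient Langevin dynamics (SGLD) [25] and stochastic Stein variational gradient descent (SSVGD) [13, 18].

However, the guarantees of [13] hold for every batch size, so they cannot tell us what a minibatch is worth. How many stochastic gradients does it take to replace a ground-truth sample of size $n$ for every purpose at once? Where should they be evaluated?

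In this paper, we answer both questions. If $\Sigma(x)$ is the covariance of the stochastic gradient at $x$, then the number of gradients that is necessary and sufficient is $(\rho+o(1))n$, where
$$
\rho=\min\Big\{\lambda(\mathbb R^d):\ \operatorname{Var}_P(u)\le\int\nabla u^\top\Sigma^{-1}\nabla u\,d\lambda\ \text{ for all }u\in C^1_c\Big\}
$$
and $\lambda$ ranges over nonnegative measures. The measures satisfying this constraint are exactly the feasible allocations of gradient evaluations. The result holds in every dimension, needs no log-concavity, and is sharp on each instance. The constant also has a meaning for SSDs: it is the least average number of minibatches per point at which subsampling a Stein operator adds no more variance than Monte Carlo sampling does.

Section 2 sets out the oracle model. Section 3 defines Stein designs and builds a sampler from them. Section 4 gives the matching upper and lower bounds, Section 5 works through three examples, and Section 6 discusses limitations and open questions. Proofs are in the appendices.

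**Notation** We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm of a matrix, and $\operatorname{eig}_{\max}(A)$ for its largest eigenvalue. For a signed measure $\mu$, we set $\mu(g)=\int g\,d\mu$ and let $\|\mu\|$ be its total variation norm, which is its mass when $\mu\ge0$. For probability measures, $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|$, and $W_1$ is the Wasserstein distance. The compactly supported $C^1$ and $C^\infty$ functions on $\mathbb R^d$ are denoted $C_c^1$ and $C_c^\infty$. For $U=(u_1,\dots,u_k)$, we put $\operatorname{Var}_P(U)=\sum_j\operatorname{Var}_P(u_j)$.

## 2 Measuring Sampling Cost

Let $P$ have a positive $C^1$ density $p$ on $\mathbb R^d$ with score $s=\nabla\log p$. When $p\propto\prod_{l=1}^Lp_l$, an SSD replaces $s(x)$ by
$$
Y=\frac Lm\sum_{l\in\sigma}\nabla\log p_l(x), \tag{1}
$$
where $\sigma$ is a fresh, uniformly random subset of $\{1,\dots,L\}$ of size $m$.

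More generally, an *oracle* is a Markov kernel $O$ that answers a query $x$ with a fresh draw $Y\sim O_x$ of mean $s(x)$ and covariance $\Sigma(x)$. We call $(P,O)$ an *instance*. For $M\ge1$, let $\mathcal I_M$ be the set of instances such that, for all $x,x'$,

- **(A.1)** $\langle s(x),x\rangle\le M-|x|^2/M$;
- **(A.2)** $|Y|\le M(1+|x|)$ almost surely when $Y\sim O_x$;
- **(A.3)** $W_1(O_x,O_{x'})\le M|x-x'|$;
- **(A.4)** $\Sigma(x)\succeq I/M$.

The minibatch oracle (1) satisfies (A.1)–(A.3) for some $M$ when each $\nabla\log p_l$ is Lipschitz and $P$ is distantly dissipative in the sense of [13]. Condition (A.4) says that the noise is nondegenerate. All instances below belong to some $\mathcal I_M$.

An *$n$-point sampler* chooses queries $x_1,x_2,\dots$ using earlier replies and its own randomness. It stops after an almost surely finite number $N$ of queries and outputs $X_1,\dots,X_n$. Like SGLD, SSVGD, and the Langevin SSD, it sees the target only through the replies. We assess it by two quantities:

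1. its *error* $d_{\rm TV}(\operatorname{Law}(X_1,\dots,X_n),P^{\otimes n})$;
2. its *profile* $\Lambda_n=\mathbb E\sum_{i=1}^N\delta_{x_i}$, whose mass $\mathbb E[N]$ is its cost.

A sequence of $n$-point samplers is *asymptotically exact* if its error tends to $0$ uniformly on each $\mathcal I_M$. This is a requirement on the joint law: no test, even one that knows $P$, can asymptotically distinguish the output from a ground-truth sample.

## 3 Stochastic Stein Designs

The Langevin Stein operator [11] is $(\mathcal T_Pg)(x)=\langle s(x),g(x)\rangle+\langle\nabla,g(x)\rangle$. Suppose that $g$ solves the Stein equation $\mathcal T_Pg=P(h)-h$ and that we replace $s(x)$ by an average of $w(x)$ replies. At a point drawn from $P$, the subsampled operator has variance
$$
\operatorname{Var}_P(h)+P(g^\top\Sigma g/w).
$$
The first term comes from sampling and the second from subsampling. We seek the cheapest $w$ for which, whatever $h$ is, some solution $g$ makes the second term no larger than the first.

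Put $\lambda=wP$ and $\psi=g/w$, and integrate by parts. This leads us to call a finite nonnegative measure $\lambda$ a *Stein design* if, for every $h\in L^2(P)$, there is a vector field $\psi_h$ with
$$
\int\langle\psi_h,\nabla u\rangle\,d\lambda=\operatorname{Cov}_P(h,u)\quad\forall u\in C_c^1
\qquad\text{and}\qquad
\int\psi_h^\top\Sigma\psi_h\,d\lambda\le\operatorname{Var}_P(h). \tag{2}
$$
The *price* $\rho$ of an instance is the infimum of $\|\lambda\|$ over its Stein designs.

### 3.1 Variational formulas

For $U=(u_1,\dots,u_k)$, define
$$
\Gamma U(x)=\sum_{j=1}^k\nabla u_j(x)^\top\Sigma(x)^{-1}\nabla u_j(x).
$$

**Proposition 1** (Variational formulas for the price). *A finite nonnegative measure $\lambda$ is a Stein design if and only if*
$$
\operatorname{Var}_P(u)\le\lambda(\Gamma u)\quad\text{for all }u\in C_c^1. \tag{3}
$$
*A Stein design of mass $\rho\in(0,\infty)$ exists, and*
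$$
\rho=\sup\{\operatorname{Var}_P(U):\ k\ge1,\ U\in(C_c^1)^k,\ \Gamma U\le1\}. \tag{4}
$$
*One may replace $C_c^1$ by $C_c^\infty$ in (3), and by $C_c^\infty$ or $C^1$ in (4).*

The proof is in App. A. To interpret (3), perturb $\log p$ in the direction $u$. An exact draw carries Fisher information $\operatorname{Var}_P(u)$ about the perturbation, while a reply at $x$ may carry as little as $\Gamma u(x)$. A Stein design supplies the information of one draw in all directions at once.

**Related work** The closest results concern the cost of a single draw.

- Chatterji et al. [5] prove minimax lower bounds for strongly log-concave targets using Le Cam's randomization criterion.
- Chen et al. [6] sample an $\alpha$-strongly log-concave target of condition number $\kappa$ with $\kappa\sqrt d+\sigma_g^2/\alpha$ queries, up to polylogarithmic factors. Here $\sigma_g$ is a sub-exponential norm of $|Y-s|$, so $\sigma_g^2\gtrsim\operatorname{tr}\Sigma$. Their bounds beyond log-concavity scale with a Poincaré or log-Sobolev constant.
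- Ou and Wang [21] find the minimax order for strongly log-concave targets in fixed dimension when only the noise variance is bounded.

Separately, Johndrow et al. [15] show that broad classes of subsampling Markov chains save at most a logarithmic factor over full-data methods. All of these results determine orders of growth. We determine the exact amortized cost of each instance. Unlike the sampler of [6], ours is not designed to be computationally efficient in high dimensions.

The duality between (3) and (4) is a continuum version of the duality of Sun et al. [23] between fastest mixing Markov processes and maximum variance unfolding. Related optimizations of Poincaré inequalities have been used to precondition Langevin diffusions [8, 17]. Our contribution is to show that this optimization problem gives the query complexity of sampling.

### 3.2 Stein design sampling

Estimating $P$ and then sampling from the estimate adds sampling error on top of estimation error. We instead let the estimation error serve as the sampling error. Under a Stein design, estimated cell probabilities fluctuate no more than the cell frequencies of a true sample. We add Gaussian noise to make up the difference and read the result as a vector of cell counts. Placing points inside small cells then costs $o(1)$ queries each.

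The input $\lambda_0$ in Algorithm 1 lets the user prescribe where queries are made. The choice $\lambda_0=0$ minimizes their number. App. B specifies each step in full.

> **Algorithm 1** Stein Design Sampling
>
> **Input:** sample size $n\ge2$, oracle $O$, finite measure $\lambda_0\ge0$
>
> Divide a cube of side about $2\log n$ into cells of side about $(\log n)^{-3}$.
>
> 1. Form pilot estimates of $P$ and $\Sigma$ from $o(n)$ queries.
> 2. Complete $\lambda_0$ to a nearly cheapest Stein design $\mu$ for the pilot, and solve (2) for each cell indicator.
> 3. Query about $n\|\mu\|$ points drawn from $\mu/\|\mu\|$, and use the Stein solutions to correct the pilot's cell probabilities.
> 4. Remove the nonlinear part of the pilot's error with $o(n)$ queries.
> 5. Add Gaussian noise to reach Poisson variance, and round to cell counts.
> 6. Thin the counts slightly, shuffle the surviving cell labels, and keep $n$ of them.
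> 7. Draw a point in each labelled cell by rejection sampling.
>
> **Output:** points $X_1,\dots,X_n$

Several ingredients are classical. Step 3 is a one-step estimator [24] built from Stein control variates [20]. Adding noise to reach a target covariance appears in the comparison of Gaussian experiments [14] and in stochastic gradient Fisher scoring [1]. Passing between Gaussian and Poisson cell data is standard in asymptotic equivalence theory [4]. Steps 4 and 7 multiply independent unbiased estimates, as in exact diffusion simulation [2], and Step 7 is the first-order rejection sampler used in [6].

## 4 Optimality Guarantees

We first show that Algorithm 1 pays the price $\rho$ and then that no sampler pays less. Together these give our main result, Theorem 5.

### 4.1 Attaining the price

Define the *residual price* of a finite measure $\lambda_0\ge0$ by
$$
\rho(\lambda_0)=\sup\{\operatorname{Var}_P(U)-\lambda_0(\Gamma U):\ k\ge1,\ U\in(C_c^1)^k,\ \Gamma U\le1\}.
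$$
By Prop. 1, $\rho(0)=\rho$, and $\rho(\lambda_0)=0$ exactly when $\lambda_0$ is a Stein design. Our first theorem is proved in App. B.

**Theorem 2** (Stein designs produce independent samples). *For each $M$ and $\lambda_0$, there is a constant $c=c(d,M,\|\lambda_0\|)$ such that, for all $n\ge c$ and all instances in $\mathcal I_M$, Algorithm 1 satisfies*
$$
d_{\rm TV}(\operatorname{Law}(X_1,\dots,X_n),P^{\otimes n})\le c\,n^{-1/(4d+13)}
$$
*and*
$$
\|\Lambda_n/n-\lambda_0\|\le\rho(\lambda_0)+\lambda_0(\{|x|>\log n\})+\frac c{\sqrt{\log n}}.
$$
*In particular, $\mathbb E[N]\le(\rho+c/\sqrt{\log n})\,n$ when $\lambda_0=0$.*

The algorithm does not know $M$ or $\rho$. Any diagnostic that compares a candidate sample with an independent ground-truth sample can use the output of Algorithm 1 instead. The law of the diagnostic then changes by at most $c\,n^{-1/(4d+13)}$, whatever the candidate.

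Running the algorithm in blocks gives a probability 1 guarantee, proved in App. C.

**Corollary 3** (An eventually exact stream). *There is a procedure that outputs an infinite sequence and, on every instance, spends at most $(\rho+o(1))n$ expected queries on its first $n$ outputs. The sequence can be coupled with an i.i.d. sequence from $P$ so that, with probability 1, the two differ in only finitely many terms.*

### 4.2 No sampler pays less

The converse, proved in App. D, allows adaptive queries, random stopping, and errors that do not vanish.

**Theorem 4** (Independent samples require Stein designs). *Consider $n$-point samplers, along any sequence $n\to\infty$, whose worst-case errors on $\mathcal I_{2M}$ have limit superior at most $\gamma$. On every instance in $\mathcal I_M$,*
$$
\liminf_n\frac{\Lambda_n(\Gamma u)}n\ge(1-9\sqrt\gamma)\operatorname{Var}_P(u)\quad\text{for all }u\in C_c^\infty,
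$$
*and hence $\liminf_n\mathbb E[N]/n\ge(1-9\sqrt\gamma)\rho$.*

The bound also applies to single draws. Suppose one-point samplers have worst-case errors $\gamma_k\to0$ on $\mathcal I_{2M}$. Concatenating $n_k\to\infty$ independent runs with $n_k\gamma_k\to0$ shows that their expected costs have limit inferior at least $\rho$.

**Theorem 5** (The exact price of an independent sample). *On every instance, the following hold.*

1. *Every asymptotically exact sequence of samplers has $\liminf_n\mathbb E[N]/n\ge\rho$. Algorithm 1 with $\lambda_0=0$ is asymptotically exact and has $\mathbb E[N]/n\to\rho$.*
2. *A finite measure is the weak limit of $\Lambda_n/n$ for some asymptotically exact sequence of samplers if and only if it is a Stein design.*

We deduce this from Theorems 2 and 4 in App. E.

### 4.3 Effective samples cost as much

SGLD and SSVGD do not aim for independent output, and such methods are often judged by effective sample size instead. Our last guarantee, proved in App. F, shows that $N$ queries cannot deliver an effective sample size asymptotically above $N/\rho$, in the local minimax sense.

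**Theorem 6** (The price of an effective sample). *Fix an instance in $\mathcal I_M$ and $0<\rho'<\rho$. There are nonzero $u_1,\dots,u_k\in C_c^\infty$ and $c'>0$ with the following property for all large $N$. If a procedure makes at most $N$ queries and returns estimates $\hat\theta_1,\dots,\hat\theta_k$, then*
$$
\mathbb E_{P',O'}\big[(\hat\theta_j-P'(u_j))^2\big]\ge\frac{\rho'}N\operatorname{Var}_{P'}(u_j)
$$
*for some $j$ and some $(P',O')\in\mathcal I_{2M}$ whose score is uniformly within $c'N^{-1/4}$ of $s$.*

## 5 Examples

Our examples rest on the following bounds, proved in App. G.

**Proposition 7** (Evaluating the price).

1. *If $d=1$, then $\rho=\operatorname{Var}_P(\phi)$ for $\phi(x)=\int_0^x\sqrt{\Sigma(t)}\,dt$.*
2. *If $\Sigma$ is constant, then $\operatorname{eig}_{\max}(\Sigma\operatorname{Cov}(P))\le\rho\le\operatorname{tr}(\Sigma\operatorname{Cov}(P))$.*
3. *If $p\in C^2$ and $H=-\nabla^2\log p\succ0$, then $\rho\le P(\operatorname{eig}_{\max}(\Sigma H^{-1}))$.*

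In particular, if $H\succeq\alpha I$, then $\rho\le\sup_x\|\Sigma(x)\|/\alpha$. Compared with the single-draw bound of [6], the amortized price has the operator norm of the noise covariance in place of its trace. It contains no condition number and no logarithm.

### 5.1 Subsampling a Gaussian posterior

Take a $\mathcal N(x,I)$ likelihood, a flat prior, and data $y_1,\dots,y_L$ with unbiased sample covariance $S\succ0$. Then $P=\mathcal N(\bar y,I/L)$. For $m<L$, the oracle (1) has $\Sigma=L(L-m)S/m$. The lower bound in part 2 of Prop. 7 meets the upper bound in part 3, so the number of likelihood evaluations per draw is
$$
m\rho=(L-m)\operatorname{eig}_{\max}(S).
$$
For a well-specified model with $L$ large and $m\ll L$, this is about $L$. Black-box subsampling therefore costs one pass through the data per independent draw, with leading constant one.

### 5.2 Separated modes

Let $P=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $a\ge1$, and let the gradient noise be uniform on $\{-\tau,\tau\}$. Prop. 7 gives
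$$
\rho=\tau^2(1+a^2).
$$
By the classical Stein kernel inequality [8, Prop. 2], an optimal design has density $\tau^2\int_x^\infty y\,p(y)\,dy$. For large $a$, it spreads almost all of its mass evenly between the modes.

Now consider a sampler whose queries are asymptotically distributed like $P$, as are those of an SSD applied to a good sample. By Theorem 4, asymptotic exactness costs it at least $\tau^2\operatorname{Var}_P(u)/P(u'^2)$ queries per draw, for every nonzero $u\in C_c^\infty$. The function $u(x)=\max(-1,\min(x,1))$ has $\operatorname{Var}_P(u)\ge\frac12$ and $P(u'^2)\le\frac12e^{-(a-1)^2/2}$. Approximating it by functions in $C_c^\infty$ gives a cost per draw of at least
$$
\tau^2e^{(a-1)^2/2}.
$$
The exponential cost is thus caused by where the gradients are evaluated, and no processing of the replies can remove it.

### 5.3 Doubly intractable posteriors

Let $\pi(y\mid x)\propto\exp\langle x,T(y)\rangle$ on a finite sample space, as in Ising and exponential random graph models, and take the prior $\mathcal N(0,I/\beta)$. One simulation $y'\sim\pi(\cdot\mid x)$ gives the reply
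$$
Y=-\beta x+T(y_{\rm obs})-T(y')+\sqrt\beta\,\xi,
$$
where the independent vector $\xi$ is uniform on $\{-1,1\}^d$ and enforces (A.4). Conditions (A.1)–(A.3) hold because $T$ is bounded.

Here $\Sigma(x)=\operatorname{Cov}_{\pi(\cdot\mid x)}(T)+\beta I=H(x)$, so $\rho\le1$. At most $(1+o(1))n$ expected model simulations therefore yield $n$ asymptotically exact, independent posterior draws. The exchange algorithm [19] spends one such simulation on each Markov transition.

## 6 Discussion and Future Work

We have found the rate at which stochastic gradients can replace a ground-truth sample, together with all the ways of allocating them. Both are determined by the variance of the subsampled Stein operator.

Three limitations suggest further work. First, the upper bound is asymptotic in $n$ for fixed $d$ and counts only queries. Its error terms are small only when $n$ is at least exponential in $d$. We do not know whether a practical particle method can approach the same price.

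Second, the lower bounds concern black-box use of the oracle. Their proofs perturb the probabilities with which minibatches are selected, in a way that depends on $x$. They cover fixed control variates, which merely define a different oracle. They do not cover methods that address individual terms of a known finite sum.

Third, our sampler has vanishing error rather than zero error. Theorem 4 shows that perfect sampling costs at least $\rho$ per draw, but we have not determined its exact price.

## Broader Impact

These results give a benchmark for the efficiency claims of stochastic gradient samplers. They concern fidelity to a given target and say nothing about whether that target is a suitable model.

## A Proof of Prop. 1: Variational formulas for the price

Fix an instance in $\mathcal I_M$ and write $f=\log p-\log p(0)$. In this appendix, $c$ denotes constants depending only on $d$ and $M$. We use three lemmas, all of which are needed again in App. B.

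**Lemma 8** (Basic bounds). *The score is $M$-Lipschitz, $\|\Sigma(x)\|\le M^2(1+|x|)^2$, and*
$$
\|\Sigma(x)-\Sigma(x')\|\le c(1+|x|+|x'|)|x-x'|.
$$
*Moreover, $p(x)\le ce^{-|x|^2/(4M)}$, and the unit ball has $P$-probability at least $1/c$.*

**Proof** The bounds on $s$ and $\Sigma$ follow from (A.2) and (A.3), using $\|yy^\top-y'y'^\top\|\le(|y|+|y'|)|y-y'|$ under an optimal coupling of $O_x$ and $O_{x'}$.

By (A.2), $|f|\le2M$ on the unit ball. By (A.1), the radial derivative of $f$ at radius $r$ is at most $M/r-r/M$. Hence $f(x)\le c-|x|^2/(4M)$ and $1/c\le\int e^f\le c$, which gives the remaining claims. ∎

For the next lemma, let $\mathcal X$ be $\mathbb R^d$ or a closed cube, and let $\mathcal U$ consist of the restrictions to $\mathcal X$ of functions in $C_c^1$. Let $Q$ be a probability measure and $\lambda_0$ a finite nonnegative measure on $\mathcal X$. Let $S$ be a continuous positive definite matrix field on $\mathcal X$, and define $\Gamma_S$ like $\Gamma$ with $S$ in place of $\Sigma$.

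**Lemma 9** (Duality).

1. *Let $F(U)=\operatorname{Var}_Q(U)-\lambda_0(\Gamma_SU)$, and suppose that*
$$
F^*=\sup\{F(U):k\ge1,\ U\in\mathcal U^k,\ \Gamma_SU\le1\}<\infty.
$$
*Then there is a measure $\nu\ge0$ of mass $F^*$ such that $\lambda=\lambda_0+\nu$ satisfies $\operatorname{Var}_Q(u)\le\lambda(\Gamma_Su)$ for all $u\in\mathcal U$.*
2. *If a finite measure $\lambda\ge0$ satisfies this inequality, then there is a linear map $h\mapsto\psi_h$ on $L^2(Q)$ for which (2) holds with $(Q,S,\mathcal U)$ in place of $(P,\Sigma,C_c^1)$.*

**Proof** By homogeneity, $F(U)\le F^*\|\Gamma_SU\|_\infty$ for every $U$. If $F^*=0$, take $\nu=0$.

Otherwise, consider the nonempty set $\mathcal A=\{\Gamma_SU:F(U)=1\}$ in $C_0(\mathcal X)$, the space of continuous functions vanishing at infinity. It is convex, because $U$ and $U'$ can be combined into $(\sqrt t\,U,\sqrt{1-t}\,U')$. It is also disjoint from the open ball of radius $1/F^*$. The Hahn–Banach and Riesz representation theorems give a signed measure $\nu'$ with $\|\nu'\|=1$ and $\nu'(a)\ge1/F^*$ for all $a\in\mathcal A$. Since the members of $\mathcal A$ are nonnegative, $\nu=F^*|\nu'|$ satisfies $\nu(\Gamma_Su)\ge F(u)$ whenever $F(u)>0$. The same inequality is trivial when $F(u)\le0$.

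For the second part, consider the Hilbert space of vector fields with squared norm $\int v^\top S^{-1}v\,d\lambda$. Since
$$
\operatorname{Cov}_Q(h,u)^2\le\operatorname{Var}_Q(h)\,\lambda(\Gamma_Su),
$$
the functional $\nabla u\mapsto\operatorname{Cov}_Q(h,u)$ is well defined and has squared norm at most $\operatorname{Var}_Q(h)$. Its representer $v_h$ in the closure of the gradients is linear in $h$. Take $\psi_h=S^{-1}v_h$. ∎

**Lemma 10** (Truncation). *Let $R\ge1$ and $C=[-R,R]^d$, and let $P_C$ be $P$ conditioned on $C$. If $U\in(C^1)^k$ has $\Gamma U\le1$ on $C$, then there is $W\in(C_c^1)^k$, supported in $C$, such that*
$$
\Gamma W\le\Gamma U+cR^{-1/2}\ \text{ on }C
\qquad\text{and}\qquad
\operatorname{Var}_{P_C}(U)\le\operatorname{Var}_P(W)+cR^{-1/2}\le c.
$$

**Proof** We may assume $U(0)=0$. Since $\sum_j|\nabla u_j|^2\le\|\Sigma\|\,\Gamma U$, we have $|U(x)|\le M(1+|x|)^2$ on $C$.

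Let $T=R^{1/4}$ and $\varphi(v)=v/\sqrt{1+|v|^2/T^2}$. This map is smooth and 1-Lipschitz, and it satisfies $|\varphi|\le T$ and $|\varphi(v)-v|\le|v|^3/(2T^2)$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $|x|\le R/2$, vanishes for $|x|\ge R$, and has $|\nabla\chi|\le3/R$. Put $W=\chi\,\varphi(U)$. By (A.4),
$$
\sqrt{\Gamma W}\le\sqrt{\Gamma U}+3\sqrt M\,T/R,
$$
which proves the first claim.

On $C$ we have $|W|\le|U|$ and
$$
|U-W|\le|U|^3/(2T^2)+|U|\,\mathbf 1\{|x|>R/2\}.
$$
The tail bound in Lemma 8 therefore gives $\operatorname{Var}_P(W)\le c$ and $P(\mathbf 1_C|U-W|^2)\le c/R$. Hence
$$
P(C)\operatorname{Var}_{P_C}(U)\le P\big(\mathbf 1_C|U-P(W)|^2\big)\le\operatorname{Var}_P(W)+cR^{-1/2}.
$$
Finally, $1/P(C)\le1+cR^{-1/2}$ by Lemma 8. ∎

We now prove the proposition. If $\lambda$ is a Stein design, taking $h=u$ in (2) and applying Cauchy–Schwarz gives (3). The converse is the second part of Lemma 9.

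Let $\rho^*$ be the supremum in (4). It is positive, and it is finite because $\Gamma U\le1$ implies $|U(x)-U(0)|\le M(1+|x|)^2$. Summing (3) over the coordinates of $U$ shows that every Stein design has mass at least $\rho^*$. Lemma 9 with $\lambda_0=0$ supplies one of mass $\rho^*$. Thus $\rho=\rho^*$.

Mollifying $U\in(C_c^1)^k$ approximates both $U$ and $\Gamma U$ uniformly, so $C_c^\infty$ suffices in (3) and (4). If $U\in(C^1)^k$ has $\Gamma U\le1$, Lemma 10 gives
$$
\operatorname{Var}_{P_C}(U)\le\rho(1+cR^{-1/2})+cR^{-1/2}.
$$
Letting $R\to\infty$ yields $\operatorname{Var}_P(U)\le\rho$. ∎

## B Proof of Theorem 2: Stein designs produce independent samples

### B.1 Additional notation

Set
$$
R=\lceil\log n\rceil,\qquad\delta=1/R,\qquad\epsilon=n^{-1/(d+3)},\qquad\eta=\epsilon^{1/4},\qquad n'=(1+\delta)^2n.
$$
Partition $C=[-R,R]^d$ into $J=(2R^4)^d$ cubical cells $A_1,\dots,A_J$ of side $R^{-3}$. All queries will lie in $C$.

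Constants $c$ may now also depend on $\|\lambda_0\|$, and we assume that $n$ exceeds such a constant. We write $\tilde O(a)$ for a quantity bounded in absolute value by $c(\log n)^ca$. Thus $J$ and $1/\delta$ are $\tilde O(1)$. By (A.2), every reply has norm at most $R^2$. By Lemma 8,
$$
d_{\rm TV}(P_C^{\otimes n},P^{\otimes n})\le nP(C^c)\le1/n, \tag{5}
$$
so it suffices to approximate $P_C^{\otimes n}$.

### B.2 Constructing the design

**Step 1: Forming the pilot.** Take the regular grid on $C$ with $\lceil2R/\epsilon\rceil$ intervals per axis. Query each node $\lceil\epsilon^{-2}\rceil$ times and round the replies to $n^{-1}\mathbb Z^d$. This uses $\tilde O(\epsilon^{-d-2})=\tilde O(n\epsilon)$ queries.

Let $\tilde s$ and $\tilde\Sigma-\epsilon I$ be the multilinear interpolants of the empirical means and covariances. Then $\tilde\Sigma$ is always continuous and positive definite. Define
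$$
\tilde f(x)=\int_0^1\langle\tilde s(tx),x\rangle\,dt,
$$
and let $\tilde P$ be the probability measure on $C$ with density proportional to $e^{\tilde f}$. We do not require $\tilde s=\nabla\tilde f$. Because of the rounding, the pilot takes countably many values, so the choices made below are measurable functions of it.

Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, all empirical means and covariances have error $\tilde O(\epsilon)$. Call the pilot *good* on this event. By Lemma 8, a good pilot satisfies
$$
\sup_C\big(|\tilde s-s|+\|\tilde\Sigma-\Sigma\|+|\tilde f-f|\big)=\tilde O(\epsilon). \tag{6}
$$

**Step 2: Solving the Stein equations.** Write $\tilde\Gamma=\Gamma_{\tilde\Sigma}$. Apply Lemma 9 on $C$ to $\tilde P$, $\tilde\Sigma$, and $\lambda_0|_C$, and denote the resulting supremum by $\tilde\rho$. For every pilot,
$$
\tilde\rho\le\operatorname{diam}(C)^2\sup_C\|\tilde\Sigma\|=\tilde O(1).
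$$
We claim that a good pilot has
$$
\tilde\rho\le\rho(\lambda_0)+cR^{-1/2}. \tag{7}
$$

By (6) and (A.4), there is $\zeta=\tilde O(\epsilon)$ with $(1-\zeta)\Gamma\le\tilde\Gamma$ on $C$ and $d\tilde P/dP_C\le1+\zeta$. Given $U$ with $\tilde\Gamma U\le1$ on $C$, apply Lemma 10 to $\sqrt{1-\zeta}\,U$. The resulting $W$ is supported in $C$ and satisfies
$$
\Gamma W\le\tilde\Gamma U+cR^{-1/2}\ \text{ on }C,
\qquad
\operatorname{Var}_{\tilde P}(U)\le\operatorname{Var}_P(W)+cR^{-1/2}.
$$
Consequently,
$$
\operatorname{Var}_{\tilde P}(U)-\lambda_0|_C(\tilde\Gamma U)
\le\operatorname{Var}_P(W)-\lambda_0(\Gamma W)+cR^{-1/2}
\le\rho(\lambda_0)(1+cR^{-1/2})+cR^{-1/2}.
$$
Since $\rho(\lambda_0)\le\rho\le c$, this proves (7).

Let $\tilde\lambda$ be the completed measure from Lemma 9. It is nonzero because $\tilde P$ is not a point mass. Define
$$
h_j=\mathbf 1_{A_j}\big/\sqrt{\tilde P(A_j)},\qquad h=(h_1,\dots,h_J).
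$$
These functions are orthonormal in $L^2(\tilde P)$, so $\operatorname{Var}_{\tilde P}(\langle a,h\rangle)\le|a|^2$ for all $a\in\mathbb R^J$. Let $\Psi(x)$ be the $J\times d$ matrix with rows $\psi_{h_j}(x)^\top$. The linearity in Lemma 9 gives $\int\Psi\tilde\Sigma\Psi^\top d\tilde\lambda\preceq I_J$.

We next make these solutions bounded. Put
$$
q=\operatorname{tr}(\Psi\tilde\Sigma\Psi^\top),\qquad w=1+\delta q/J,\qquad\mu=w\tilde\lambda,\qquad\Phi=\Psi/w.
$$
Since $\tilde\lambda(q)\le J$,
$$
\|\mu-\lambda_0\|\le\lambda_0(C^c)+\tilde\rho+\delta. \tag{8}
$$
We also have $f|_C\in\mathcal U$, $w\ge1$, and $q/w^2\le J/(4\delta)$. Therefore
$$
\int\Phi s\,d\mu=\operatorname{Cov}_{\tilde P}(h,f),\qquad
\int\Phi\tilde\Sigma\Phi^\top d\mu\preceq I_J,\qquad
\operatorname{tr}(\Phi\tilde\Sigma\Phi^\top)\le\frac J{4\delta}. \tag{9}
$$
For a good pilot, $\tilde\Sigma\succeq I/(2M)$, so $\sup_C\|\Phi\|=\tilde O(1)$. In that case $\|\mu\|\le c$ as well.

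### B.3 Estimating the cell weights

The remaining steps are defined for every pilot. In Apps. B.3 and B.4, we analyze them conditionally on a good one.

Let $\Delta=f-\tilde f-\tilde P(f-\tilde f)$, so that $\sup_C|\Delta|=\tilde O(\epsilon)$. Our goal is to estimate
$$
\theta=\tilde P(he^\Delta)=\tilde P(h)+\operatorname{Cov}_{\tilde P}(h,f-\tilde f)+r,
\qquad
r=\tilde P\big(h(e^\Delta-1-\Delta)\big). \tag{10}
$$

**Step 3: Estimating the linear term.** Draw $N_1=\lceil n'\|\mu\|\rceil$ independent points $x_i$ from $\mu/\|\mu\|$ and obtain a reply $Y_i$ at each. Set
$$
\hat\ell=\frac{\|\mu\|}{N_1}\sum_{i=1}^{N_1}\Phi(x_i)(Y_i-\tilde s(x_i))+\int\Phi\tilde s\,d\mu-\operatorname{Cov}_{\tilde P}(h,\tilde f).
$$
By (9), $\mathbb E\hat\ell=\operatorname{Cov}_{\tilde P}(h,f-\tilde f)$. Let $V$ be the covariance of $S_n=\sqrt{n'}(\hat\ell-\mathbb E\hat\ell)$. The sampler knows the matrix
$$
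\tilde V=\frac{n'\|\mu\|}{N_1}\int\Phi\tilde\Sigma\Phi^\top d\mu\preceq I_J.
$$
The law of total covariance gives
$$
V-\tilde V=\frac{n'\|\mu\|}{N_1}\Big(\int\Phi(\Sigma-\tilde\Sigma)\Phi^\top d\mu+\|\mu\|\operatorname{Cov}\big(\Phi(x_1)(s-\tilde s)(x_1)\big)\Big).
$$
Hence $\|V-\tilde V\|=\tilde O(\epsilon)$ by (6).

**Step 4: Estimating the remainder.** For $x\in C$, draw $t$ uniformly from $[0,1]$ and query $tx$. Then $\langle Y-\tilde s(tx),x\rangle$ is an unbiased estimate of $f(x)-\tilde f(x)$. Subtracting the same construction at an independent draw from $\tilde P$ gives an unbiased estimate of $\Delta(x)$ that is bounded by $\tilde O(1)$.

An average of $\lceil\epsilon^{-2}\rceil$ independent copies of this estimate has mean $\Delta(x)$ and second moment $\tilde O(\epsilon^2)$. Form $d+3$ independent such averages $\hat\Delta_1,\dots,\hat\Delta_{d+3}$, and put
$$
\Xi(x)=\sum_{i=2}^{d+3}\frac{\hat\Delta_1\cdots\hat\Delta_i}{i!}.
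$$
By independence and Taylor's theorem, uniformly in $x\in C$,
$$
\mathbb E\,\Xi(x)=e^{\Delta(x)}-1-\Delta(x)+\tilde O(\epsilon^{d+4}),
\qquad
\mathbb E\,\Xi(x)^2=\tilde O(\epsilon^4).
$$
Let $\hat r$ be the average of $\lceil n\epsilon^3\rceil$ independent copies of $h(X)\Xi(X)$ with $X\sim\tilde P$. Since $\tilde P(|h|^2)=J$ and $\epsilon^{d+3}=1/n$,
$$
\mathbb E|\hat r-r|^2=\tilde O\Big(\frac{\epsilon^4}{n\epsilon^3}+\epsilon^{2d+8}\Big)=\tilde O(\epsilon/n). \tag{11}
$$
This step uses $\tilde O(n\epsilon^3\cdot\epsilon^{-2})=\tilde O(n\epsilon)$ queries.

### B.4 Converting the estimate into a sample

**Step 5: Completing the noise and forming counts.** Draw an independent $G_0\sim\mathcal N(0,I_J-\tilde V)$, and set
$$
\hat\theta=\tilde P(h)+\hat\ell+\hat r+G_0/\sqrt{n'}.
$$

We use Yurinskii's coupling [22, Ch. 10, Thm. 10]. Let $\xi_i$ be independent centered vectors in $\mathbb R^J$, and let $B=J\eta^{-3}\sum_i\mathbb E|\xi_i|^3$. Their sum can be coupled with a centered Gaussian of the same covariance so that the two differ by more than $3\eta$ with probability at most $c_0B(1+|\log B|/J)$, where $c_0$ is universal.

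Each of the $N_1\le cn$ summands of $S_n$ is bounded by $\tilde O(n^{-1/2})$. Since $n^{-1/2}\le\epsilon^2=\eta^8$, we have $B=\tilde O(\eta^5)$. We obtain $S_n'\sim\mathcal N(0,V)$, independent of $G_0$, with $\mathbb P(|S_n-S_n'|>3\eta)=\tilde O(\eta)$.

The vector
$$
G=(I_J+V-\tilde V)^{-1/2}(S_n'+G_0)
$$
is standard Gaussian, and $|S_n'+G_0-G|\le\|V-\tilde V\|\,|G|$. Combining these facts with (10), (11), and Markov's inequality shows that the event
$$
\mathcal E=\big\{|\sqrt{n'}(\hat\theta-\theta)-G|\le5\eta\big\}
\quad\text{has probability }1-\tilde O(\eta). \tag{12}
$$

Define
$$
\tilde\omega_j=n'\tilde P(A_j),\qquad
\omega_j=n'\tilde P(\mathbf 1_{A_j}e^\Delta)=\sqrt{n'\tilde\omega_j}\,\theta_j.
$$
Then $\omega_j=\tilde\omega_j(1+\tilde O(\epsilon))$. Moreover, $\omega_j$ is proportional to $P_C(A_j)$, and $\sum_j\omega_j\ge n'$ by Jensen's inequality.

Call cell $j$ *heavy* if $\tilde\omega_j\ge\eta^{-2}$ and *light* otherwise. The sampler forms its counts as follows.

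- For a heavy cell, $Z_j$ is the nonnegative integer nearest to $\sqrt{n'\tilde\omega_j}\,\hat\theta_j$.
- For a light cell, $Z_j$ is an independent draw from $\operatorname{Poisson}(\tilde\omega_j)$.

We couple these counts with independent ideal counts $Z_j^*\sim\operatorname{Poisson}(\omega_j)$. For each light cell, use an independent maximal coupling. It gives
$$
\mathbb P(Z_j\ne Z_j^*)\le|\omega_j-\tilde\omega_j|=\tilde O(\epsilon\eta^{-2})=\tilde O(\eta^2). \tag{13}
$$

For each heavy cell, let $Z_j^*$ be the quantile transform of $G_j$. A sum of independent centered variables $\xi_i$ with total variance one is within $3\sum_i\mathbb E|\xi_i|^3$ of $\mathcal N(0,1)$ in $W_1$ [7]. Apply this to a standardized Poisson variable split into $k$ independent Poisson parts, and let $k\to\infty$. Since quantile coupling is optimal for $W_1$, we obtain
$$
\mathbb E\big|Z_j^*-\omega_j-\sqrt{\omega_j}\,G_j\big|\le3.
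$$

Before rounding, the count of a heavy cell is $\omega_j+\sqrt{\tilde\omega_j}\sqrt{n'}(\hat\theta_j-\theta_j)$. On $\mathcal E$, it follows that $|Z_j-Z_j^*|\le\sqrt{\omega_j}\,D_j$, where
$$
D_j=\frac{1+|Z_j^*-\omega_j-\sqrt{\omega_j}\,G_j|}{\sqrt{\omega_j}}+\Big|\sqrt{\tilde\omega_j/\omega_j}-1\Big|\,|G_j|+10\eta.
$$
Since $\omega_j\ge\eta^{-2}/2$, we have $\mathbb ED_j=\tilde O(\eta)$.

By the Chebyshev and Markov inequalities, with probability $1-\tilde O(\eta)$ every heavy cell has $Z_j^*\ge3\omega_j/4$ and $D_j\le1$. When this and $\mathcal E$ both occur,
$$
\min(Z_j,Z_j^*)\ge\omega_j/2\quad\text{for every heavy }j. \tag{14}
$$

**Step 6: Thinning the counts.** Create $Z_j$ copies of label $j$, and retain each independently with probability $a=1/(1+\delta)$. Order the survivors uniformly at random and keep the first $n$. If fewer than $n$ survive, pad with label 1.

Thinning turns closeness of the counts into closeness in total variation. By unimodality, the total variation distance between a binomial law and its unit shift equals its largest atom. That atom is at most a constant divided by the standard deviation. Hence
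$$
d_{\rm TV}(\operatorname{Bin}(z,a),\operatorname{Bin}(z+1,a))\le\frac c{\sqrt{za(1-a)}}\le c\sqrt{R/z}.
$$
When $\mathcal E$ and (14) hold, each heavy cell therefore satisfies
$$
d_{\rm TV}(\operatorname{Bin}(Z_j,a),\operatorname{Bin}(Z_j^*,a))\le c\sqrt R\,D_j.
$$
Sum over the cells, take expectations, and add the failure probabilities in (12)–(14). The vectors of thinned actual counts and thinned ideal counts then have laws within $\tilde O(\eta)$ in total variation.

The thinned ideal counts are independent $\operatorname{Poisson}(a\omega_j)$ variables. Their total is Poisson with mean at least $(1+\delta)n$, so Chebyshev's inequality bounds the probability that it is below $n$ by $\tilde O(1/n)$. Given the total, the shuffled labels are i.i.d. with probabilities $P_C(A_j)$. Thus the $n$ labels produced by the sampler are within $\tilde O(\eta)$ in total variation of $n$ independent cell labels from $P_C$.

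**Step 7: Placing the points.** Let $b=\sqrt d/R$. For each retained label $j$, with cell center $o_j$, repeat the following trial until it accepts.

1. Draw $X$ uniformly from $A_j$ and $K\sim\operatorname{Poisson}(2b)$.
2. Query $K$ independent uniform points on the segment from $o_j$ to $X$. Let $W_i$ be $\langle Y_i,X-o_j\rangle$ clipped to $[-b,b]$.
3. Accept $X$ with probability $\prod_{i=1}^K(b+W_i)/(2b)$.

The clipping is inactive because $|Y_i|\le R^2$ and $|X-o_j|\le\sqrt dR^{-3}$. Hence $\mathbb E[W_i\mid X]=f(X)-f(o_j)$, and the Poisson generating function gives
$$
\mathbb P(\text{accept}\mid X)=\exp(f(X)-f(o_j)-b).
$$
The accepted point has exactly the law $P(\cdot\mid A_j)$. Each trial accepts with probability at least $e^{-2b}$ and uses $2b$ expected queries. By Wald's identity, this step uses at most $2be^{2b}n\le cn/R$ expected queries.

### B.5 Bounding the error and the profile

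Step 7 is a Markov kernel that maps independent cell labels from $P_C$ to independent draws from $P_C$. Adding (5) and the probability of a bad pilot, the total error is
$$
\tilde O(\eta)=\tilde O\big(n^{-1/(4d+12)}\big)\le c\,n^{-1/(4d+13)}.
$$

Steps 1, 4, and 7 use at most $\tilde O(n\epsilon)+cn/R$ expected queries in all. Given the pilot, Step 3 has profile $N_1\mu/\|\mu\|$, and
$$
\Big\|\frac{N_1\mu}{n\|\mu\|}-\mu\Big\|\le3\delta\|\mu\|+\frac1n.
$$
For a good pilot, (7) and (8) give $\|\mu-\lambda_0\|\le\rho(\lambda_0)+\lambda_0(C^c)+cR^{-1/2}$. Bad pilots contribute $\tilde O(1/n)$ to $\|\Lambda_n/n-\lambda_0\|$, since $\|\mu\|=\tilde O(1)$ for every pilot. The profile bound follows because $C^c\subseteq\{|x|>\log n\}$. ∎

## C Proof of Corollary 3: An eventually exact stream

Run Algorithm 1 independently with $\lambda_0=0$ and block sizes $n_k=(k+1)^{8d+26}$. By Theorem 2, the $k$-th block has error $O(k^{-2})$. Couple each block maximally and independently with a draw from $P^{\otimes n_k}$. By the Borel–Cantelli lemma, almost surely only finitely many blocks disagree.

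The $k$-th block costs at most $(\rho+o(1))n_k$ expected queries. The cost bound follows because $n_k/\sum_{j<k}n_j\to0$. ∎

## D Proof of Theorem 4: Independent samples require Stein designs

We combine a tilt of the noise law, as in local minimax theory [9], with a sequential change of measure, as in [16].

**Lemma 11** (Tilted instances). *Fix an instance in $\mathcal I_M$ and $U\in(C_c^\infty)^k$. Define*
$$
z_j(x,y)=\nabla u_j(x)^\top\Sigma(x)^{-1}(y-s(x)).
$$
*For $Y\sim O_x$, the variable $z_j(x,Y)$ is bounded uniformly in $x$ and has mean $0$ and variance $\Gamma u_j(x)$. For all sufficiently small $t\in\mathbb R^k$,*
$$
p_t\propto p\,e^{\langle t,U\rangle},\qquad O^t_x(dy)=(1+\langle t,z(x,y)\rangle)\,O_x(dy)
$$
*define an instance $(P_t,O^t)\in\mathcal I_{2M}$.*

**Proof** The field $a_j=\Sigma^{-1}\nabla u_j$ is compactly supported, and it is Lipschitz by Lemma 8 and (A.4). The claims about $z_j$ follow from (A.2) and the definition of $\Sigma$. For small $t$, $O_x^t$ is therefore a probability measure with mean $s+\sum_jt_j\nabla u_j=\nabla\log p_t$.

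The support of the oracle is unchanged. Its mean and covariance change by $O(|t|)$, and only on a fixed compact set. This gives (A.1), (A.2), and (A.4) with constant $2M$.

For (A.3), let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Then
$$
O^t_x(\varphi)=O_x(\varphi)+\sum_jt_j\Big\langle a_j(x),\int(y-s(x))\varphi(y)\,O_x(dy)\Big\rangle.
$$
By (A.2) and (A.3), the integral is bounded and Lipschitz in $x$ on each compact set, uniformly in $\varphi$. Hence $x\mapsto O_x^t(\varphi)$ is $(M+O(|t|))$-Lipschitz. Kantorovich–Rubinstein duality completes the proof. ∎

It suffices to prove the theorem for $\gamma\in(0,1)$, since the case $\gamma=0$ follows by taking a limit. Fix a nonzero $u\in C_c^\infty$ and put $v=\operatorname{Var}_P(u)>0$. Apply Lemma 11 with $k=1$ and $t=(nv)^{-1/2}$. Let $\mathsf A_n$ and $\mathsf B_n$ be the laws of the sampler's output under $O$ and $O^t$.

**Bounding the information in the replies.** Since $z$ is bounded and centered, a Taylor expansion gives, uniformly in $x$,
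$$
\mathrm{KL}(O_x\|O_x^t)=-\mathbb E\log(1+tz(x,Y))\le\big(\tfrac12+o(1)\big)t^2\,\Gamma u(x).
$$
Apply the chain rule to the sampler's internal randomness and its first $\min(N,i)$ replies, and let $i\to\infty$. The data processing inequality then gives
$$
\mathrm{KL}(\mathsf A_n\|\mathsf B_n)\le\mathbb E\sum_{i=1}^N\mathrm{KL}(O_{x_i}\|O^t_{x_i})\le\big(\tfrac12+o(1)\big)\frac{\Lambda_n(\Gamma u)}{nv}. \tag{15}
$$

**Bounding the information in the output.** Let
$$
S_n=(nv)^{-1/2}\sum_{i=1}^n(u(X_i)-P(u)).
$$
We have $P_t(u)=P(u)+tv+O(t^2)$ and $\operatorname{Var}_{P_t}(u)\to v$. Since $u$ is bounded, the Lindeberg central limit theorem shows that $S_n$ converges in law to $\mathcal N(0,1)$ under $P^{\otimes n}$ and to $\mathcal N(1,1)$ under $P_t^{\otimes n}$.

Let $\varphi$ be $-S_n$ clipped to $[-T,T]$, where $T=\frac12\log(1/\gamma)$. Both instances lie in $\mathcal I_{2M}$, so the error assumption yields
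$$
\liminf_n\mathsf A_n(\varphi)\ge-2T\gamma,
\qquad
\limsup_n\mathsf B_n(e^\varphi)\le e^{-1/2}+e^{-T}+\gamma e^T=e^{-1/2}+2\sqrt\gamma.
$$
Now use the variational inequality $\mathrm{KL}(\mathsf A\|\mathsf B)\ge\mathsf A(\varphi)-\log\mathsf B(e^\varphi)$ and the bound $\gamma\log(1/\gamma)\le(2/e)\sqrt\gamma$. These give
$$
\liminf_n\mathrm{KL}(\mathsf A_n\|\mathsf B_n)\ge\tfrac12-\big(2/e+2\sqrt e\big)\sqrt\gamma\ge\tfrac12(1-9\sqrt\gamma).
$$
Comparison with (15) proves the first claim.

If $U\in(C_c^\infty)^k$ has $\Gamma U\le1$, then $\mathbb E[N]\ge\sum_j\Lambda_n(\Gamma u_j)$. Summing the first claim over $j$ and using (4) proves the second. ∎

## E Proof of Theorem 5: The exact price of an independent sample

The first part is Theorem 2 with $\lambda_0=0$ combined with Theorem 4 with $\gamma=0$.

For the second part, suppose an asymptotically exact sequence has $\Lambda_n/n\to\lambda$ weakly. For $u\in C_c^\infty$, the function $\Gamma u$ is bounded and continuous, so Theorem 4 gives $\lambda(\Gamma u)\ge\operatorname{Var}_P(u)$. By Prop. 1, $\lambda$ is a Stein design.

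Conversely, if $\lambda$ is a Stein design, then $\rho(\lambda)=0$. By Theorem 2, Algorithm 1 with $\lambda_0=\lambda$ is asymptotically exact and has $\|\Lambda_n/n-\lambda\|\to0$ on this instance. ∎

## F Proof of Theorem 6: The price of an effective sample

By Prop. 1, we can choose $U\in(C_c^\infty)^k$ with nonzero coordinates, $\Gamma U\le1$, and $\sum_jv_j>\rho'$, where $v_j=\operatorname{Var}_P(u_j)$.

Let $\tau=N^{-1/4}$ and consider the instances of Lemma 11 with $t\in[-\tau,\tau]^k$. For large $N$, they lie in $\mathcal I_{2M}$ and have scores within $c'\tau$ of $s$. Give the coordinates of $t$ independent priors with density $\tau^{-1}\cos^2(\pi t_j/(2\tau))$. This density has Fisher information $\pi^2\sqrt N$.

We may assume that the procedure makes exactly $N$ queries. Its likelihood relative to $t=0$ is $\prod_i(1+\langle t,z(x_i,Y_i)\rangle)$. The derivative of the log-likelihood in $t_j$ is a sum of martingale differences with conditional variances $(1+o(1))\Gamma u_j(x_i)$. Writing $I_j$ for the prior average of the Fisher information in $t_j$, we obtain
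$$
\sum_jI_j\le(1+o(1))N, \tag{16}
$$
uniformly over procedures.

Let $B_j$ be the Bayes risk of $\hat\theta_j$. The van Trees inequality [10] states that
$$
B_j\,(I_j+\pi^2\sqrt N)\ge\big(\mathbb E\,\partial_{t_j}P_t(u_j)\big)^2.
$$
Here $\partial_{t_j}P_t(u_j)=\operatorname{Var}_{P_t}(u_j)=v_j+o(1)$, uniformly in $t$.

Suppose the conclusion of the theorem fails for all $t$ and $j$. Then $B_j\le(1+o(1))\rho'v_j/N$, and so $I_j\ge(1-o(1))Nv_j/\rho'$. Since $\sum_jv_j>\rho'$, this contradicts (16) for large $N$. ∎

## G Proof of Prop. 7: Evaluating the price

We use (4) with $C^1$ maps, together with the identity $\operatorname{Var}_P(U)=\frac12\mathbb E|U(X)-U(X')|^2$ for independent $X,X'\sim P$.

If $d=1$, then $\Gamma U\le1$ implies $|U(x)-U(x')|\le|\phi(x)-\phi(x')|$. Hence $\operatorname{Var}_P(U)\le\operatorname{Var}_P(\phi)$, and $U=\phi$ attains this bound.

If $\Sigma$ is constant, then Cauchy–Schwarz shows that $\Gamma U\le1$ implies
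$$
|U(x)-U(x')|^2\le(x-x')^\top\Sigma(x-x').
$$
This gives the trace bound. For the lower bound, take $u(x)=\langle\Sigma^{1/2}v,x\rangle$ and maximize over unit vectors $v$.

Finally, if $H\succ0$, the Brascamp–Lieb inequality [3] gives $\operatorname{Var}_P(u)\le P(\nabla u^\top H^{-1}\nabla u)$ for $u\in C_c^1$. The integrand is at most $\operatorname{eig}_{\max}(\Sigma H^{-1})\,\Gamma u$. Summing over the coordinates of $U$ in (4) proves the last claim. ∎
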